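# Training Convex Linear Models with $O(1)$ Bits per Coordinate: Halve, Refetch, and Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training is well understood for least squares, where rounded samples can still give unbiased gradients. For non-smooth losses such as that of the SVM, known guarantees need either a precision that grows with the target accuracy or assumptions that keep the data away from the kink. We show that neither is necessary.

Any $n$ samples in $d$ dimensions can be quantized separately, without knowledge of the loss, into $O(nd)$ bits in total. From this store, every linear model with a convex Lipschitz loss and a convex regularizer can be trained to the full-precision error $O(1/\sqrt n)$. Training takes $O(nd)$ arithmetic operations, as one pass of SGD does. All the samples, models and gradients that it moves add up to $O(nd)$ bits. The constants are absolute, the data need only be bounded, and the size of the store is optimal. For SVMs with $\log n\le d\le n/\mathrm{polylog}\,n$, the entire training computation takes $O(nd)$ bit operations.

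## 1 Introduction

The speed of a training system often depends on how many bits it must move for each number. The ZipML framework of Zhang et al. [1] studies how far this count can be reduced when samples, models and gradients are all quantized. For least squares, its double sampling estimator removes the bias of quantization, so the precision does not depend on the target accuracy.

For other losses, [1] reports a negative result. Polynomial approximation needs more precision as the accuracy improves, and in experiments it does no better than plain rounding. For SVMs, samples near the kink are refetched at full precision. The refetching rate is bounded only under an isotropy assumption, and no bound is given for the rule used in the experiments. This leaves the following question.

*Can every convex Lipschitz linear model be trained to full-precision accuracy, at the speed of SGD and on arbitrary data, with a constant number of bits per coordinate?*

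We prove that it can, when bits are counted on average over the samples.

### 1.1 Summary of Technical Contributions

Given samples $(a_i,b_i)$ with $a_i\in\mathbb R^d$ and $\|a_i\|\le1$, we minimize
$$F_n(x)=\frac1n\sum_{i=1}^n\ell_i(a_i^\top x)+R(x),\qquad \ell_i(t)=\ell(t,b_i).$$
Each $\ell_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, with convex conjugate $\ell_i^*$. The regularizer $R$ is proper, closed and convex, and its domain lies in the Euclidean unit ball. Labels occupy $O(1)$ bits. For i.i.d. samples, $F=\mathbb E F_n$ is the population objective. Throughout, $C$ and $O(\cdot)$ denote absolute constants.

**Our Results.** The main result is the following.

**Theorem 1.** *There are a randomized encoder, which does not depend on $\ell$ or $R$, and a training algorithm with the following properties.*

1. ***Accuracy.*** *For every data set, the output $\hat x$ satisfies $\mathbb E F_n(\hat x)-\min F_n\le C/\sqrt n$. For i.i.d. samples from any distribution, also $\mathbb E F(\hat x)-\min F\le C/\sqrt n$.*
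2. ***Storage.*** *Samples are encoded separately, before training, into $O(nd)$ bits in total. Training uses only this store.*
3. ***Data movement.*** *All transfers of samples, models and gradients total $O(nd)$ bits, counting repeated reads.*
4. ***Time.*** *Training uses $O(nd)$ arithmetic operations and $O(n)$ scalar proximal steps for the $\ell_i^*$. Full-precision vectors occur only in $O(n\min\{1,(d/n)^{1/16}\})$ model updates, each with at most one proximal step for $R$.*

*The bounds in 2–4 hold on every run.*

As in [1], we mark what can be done by (+) and the limits by (–).

**(+) Non-Smooth Losses.** Theorem 1 covers SVMs, logistic regression, and quantile regression. It also covers least squares, which is Lipschitz on the relevant range. A real label in a loss $\ell(a^\top x-b)$ is treated as an extra feature whose weight is fixed by $R$. With sample norm $A$, model radius $\rho$ and Lipschitz constant $L$, rescaling gives error $CLA\rho/\sqrt n$ with the same bit counts.

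**(+) Computation and Optimality.** For SVMs with $\log n\le d\le n/\log^{32}n$, training takes $O(nd)$ bit operations, including the model updates (Corollary 4). No separate encoding of the samples reaches the same error with $o(nd)$ bits (Proposition 5).

**(–) Limits.** The precision is constant on average. A fraction $2^{-j}$ of the samples is stored with $4j$ additional bits of resolution. We do not obtain the faster rates available under strong convexity, and we do not treat non-convex models.

## 2 Mixed-Precision Samples

### 2.1 Stochastic Quantization

Let $Q_h(v)$ round each coordinate of $v$ independently to a neighboring point of $h\mathbb Z$, preserving its mean. Each coordinate has variance at most $h^2/4$. Hence, for fixed $y$,
$$\|Q_h(v)-v\|\le h\sqrt d,\qquad \mathbb E\,|(Q_h(v)-v)^\top y|\le \tfrac h2\|y\|. \tag{1}$$
An integer vector of norm at most $\Lambda\sqrt d$, with $\Lambda\ge 1$, has a prefix-free encoding of $O(d\log(2\Lambda))$ bits. To see this, Elias-code each coordinate and apply Jensen's inequality, as in [2]. Thus $O(1)$ bits per coordinate give the grid $h=1/\sqrt d$.

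### 2.2 Why a Single Grid Is Not Enough

Consider the loss $|x-b|$ with $b$ rounded once by $Q_h$. In one distribution, $b=h/3$ always. In another, $b=h$ with probability $1/3$ and $b=0$ otherwise. The rounded samples have the same law. The two excess risks are $|x-h/3|$ and at least $|x|/3$, so they sum to at least $h/9$.

Rounding to a single grid therefore requires $h=O(1/\sqrt n)$. For $n\gg d$, this costs about $\frac12\log_2(n/d)$ bits per coordinate.

Refetching near the kink does not help in the worst case, because every sample may lie at the kink at the optimum. The same data defeat the usual multilevel gradient estimator: subgradients computed at successive precisions then disagree with constant probability at every level.

### 2.3 The Store

We assume that $n\ge4$ and $d$ are powers of four (see A.1). Set
$$\varepsilon=\frac1{\sqrt n},\qquad \zeta_j=16^{-j},\qquad h_j=\frac{\zeta_j}{\sqrt d},\qquad \delta_j=\max\{h_j,\varepsilon\},\qquad n_j=\frac n{2^j}.$$
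Let $J$ be the least $j\ge0$ with $h_j\le\varepsilon$.

Start with $S_0=\{1,\dots,n\}$. To form $S_{j+1}$, pair consecutive elements of $S_j$ and keep one element of each pair by an independent fair coin. For each $j\le J$ and $i\in S_j$, store

- an independent quantization $a_i^j=Q_{h_j}(a_i)$;
- the label $b_i$;
- a flag saying whether $i$ is kept at the next level.

By (1), $\|a_i^j-a_i\|\le\zeta_j$ and $\|a_i^j\|\le2$. The store has size $\sum_j n_j\cdot O(d(j+1))=O(nd)$ bits.

## 3 Halving with a Linear Correction

### 3.1 Algorithm

Training has stages $j=0,\dots,J$. Stage $j$ holds a correction vector $c_j$, with $c_0=0$, and approximately minimizes
$$\hat G_j(x)=R(x)+c_j^\top x+\frac1{n_j}\sum_{i\in S_j}\ell_i\big((a_i^j)^\top x\big).$$
We have $\hat G_j(x)=\sup_\beta L_j(x,\beta)$, where
$$L_j(x,\beta)=R(x)+c_j^\top x+\frac1{n_j}\sum_{i\in S_j}\Big(\beta_i\,(a_i^j)^\top x-\ell_i^*(\beta_i)\Big).$$
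Here $\beta_i$ ranges over $\operatorname{dom}\ell_i^*\subseteq[-1,1]$.

The solver of Section 4 produces a primal point $\bar x_j$ and a dual point $\beta$. We retain only $\tilde\beta_i=Q_{\zeta_j}(\beta_i)$. If $j=J$, we output $\hat x=\bar x_J$. Otherwise, let $s_i=1$ for $i\in S_{j+1}$ and $s_i=-1$ for $i\in S_j\setminus S_{j+1}$, and set
$$c_{j+1}=c_j-\frac1{n_j}\sum_{i\in S_j}s_i\,\tilde\beta_i\,a_i^j. \tag{2}$$

### 3.2 The Cost of Halving

The dual point splits each loss into an affine part and a residual,
$$\phi_i(t)=\ell_i(t)-\beta_it+\ell_i^*(\beta_i)\ \ge0.$$
The correction (2) preserves the average of the affine parts, up to rounding. In effect, only the residuals are subsampled. A small duality gap makes their average small near the optimum, although their slopes need not be small. The next lemma shows that small values are enough.

**Lemma 2.** *Let $a_1,\dots,a_m$ lie in the unit ball of $\mathbb R^d$. Let $\phi_i:\mathbb R\to[0,\infty)$ be 1-Lipschitz, and let $s_i$ be independent uniform signs. For every $\theta>0$ and every integer $p\ge1$,*
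$$\mathbb E\sup_{\|x\|\le1}\sum_{i=1}^m(s_i-\theta)\,\phi_i(a_i^\top x)\ \le\ \frac{Cp\sqrt d}{\theta}+\frac{\theta m\,2^{-p}}{\sqrt d}.$$

Informally, halving residuals of average size $\Gamma$ costs about $(\Gamma\sqrt d/m)^{1/2}$ instead of $m^{-1/2}$. At stage $j$ we will have $\Gamma=O(8^{-j}/\sqrt d)$ and $m=n/2^j$. The cost is then about $2^{-j}\varepsilon$, which is summable.

The lemma has no factor $\log d$ or $\log m$, and its $\sqrt d$ exactly cancels the $1/\sqrt d$ of stochastic rounding. These two facts make the precision an absolute constant.

## 4 Solving a Stage at Low Precision

The worst-case bound for SGD would require about $n$ steps in the last stage, where samples are most expensive. We use a randomized primal–dual method of the type studied in [3, 4], with quantized model and dual variables.

Fix stage $j$ and let $k=2^{\lfloor J/2\rfloor}$. Split $S_j$ into $M=n_j/k$ consecutive blocks of size $k$. Let $\sigma$ be the least power of two with $\sigma\ge\sqrt M$. Put $\gamma=1/(16\sigma)$ and $T=\sigma/\delta_j$.

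**Algorithm.** Initialize $\alpha=0\in\mathbb R^{S_j}$, $v=c_j$ and $w=0$. For $t=1,\dots,T$:

1. Compute $x_t=\operatorname{prox}_{\gamma R}(w-\gamma v)$ and send $\tilde x_t=Q_{h_j}(x_t)$.
2. Define $\bar\alpha_{t,i}=\operatorname{prox}_{\sigma\ell_i^*}\big(\alpha_i+\sigma(a_i^j)^\top\tilde x_t\big)$ for $i\in S_j$. These numbers are evaluated only where needed.
3. Draw a uniform block $B$. Set $D_{t,i}=Q_{\zeta_j}(\bar\alpha_{t,i})-\alpha_i$ for $i\in B$, and $D_{t,i}=0$ elsewhere. Update $\alpha\leftarrow\alpha+D_t$ and send $u_t=\frac1k\sum_{i\in B}D_{t,i}\,a_i^j$.
4. Update $w\leftarrow x_t-\gamma u_t$ and $v\leftarrow v+u_t/M$.

The primal output is $\bar x_j=\frac1T\sum_tx_t$. For the dual output, each block $B$ draws in advance an independent uniform round $\tau_B$. In that round we evaluate $\beta_i=\bar\alpha_{\tau_B,i}$ for $i\in B$.

**Lemma 3.** *Let $\mathrm{gap}_j=\hat G_j(\bar x_j)-\min_xL_j(x,\beta)$. For every input to the stage,*
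$$\mathbb E\,\hat G_j(\bar x_j)-\min\hat G_j\le22\,\delta_j,\qquad \mathbb E\,\mathrm{gap}_j\le26\cdot2^j\delta_j,\qquad kT\le4n\,2^{-j/4}.$$

The number of sample reads thus falls geometrically with $j$, while their length grows only linearly.

## 5 End-to-End Cost

Lemmas 2 and 3 give Theorem 1, as shown in Section D. When $n$ is moderately larger than $d$, model updates are rare enough that their precision does not affect the total cost.

**Corollary 4.** *Let $\ell(t,b)=\max\{0,\mu-bt\}$, where $b\in\{\pm1\}$ and $\mu\in[0,1]$ has $O(\log n)$ bits. Let $R$ be the indicator of the unit ball. If $\log n\le d\le n/\log^{32}n$, then the accuracy of Theorem 1 is attained from the store with $O(nd)$ bit operations.*

The store has $O(d/\varepsilon^2)$ bits. The standard argument for distributed mean estimation [5] shows that this is optimal.

**Proposition 5.** *Suppose samples are encoded separately by prefix-free codes, possibly with shared randomness. Suppose a learner given the codewords has expected excess risk at most $\epsilon\le1/8$ for the hinge loss on the unit ball, for every distribution. Then, for some distribution, the expected total length is at least $d/(384\epsilon^2)$.*

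## 6 Related Work

**Low-Precision Linear Models.** The closest work is ZipML [1], whose cost model we adopt. MLWeaving [6] provides a memory layout for reading samples at any precision. QSGD [2] uses $O(1)$ bits per gradient coordinate, but computes gradients from exact samples. Hanna et al. [7] combine quantized samples with gradient corrections computed from the exact data. HALP [8] reaches high accuracy on smooth, strongly convex problems by using periodic full-precision gradients.

Dagan and Feldman [9] prove exponential lower bounds for non-interactive learning when each message has far fewer than $d$ bits. Their regime is disjoint from ours.

**Multilevel Methods.** Using many cheap evaluations and few accurate ones is the principle of multilevel Monte Carlo [10]. Multilevel gradient methods such as [11, 12] rely on the convergence of successive gradient approximations, which fails in Section 2.2. Correcting a cheaper objective by a linear term appears in MG/Opt [13, 14], SVRG [15] and DANE [16]. Our correction uses a dual solution in place of a gradient, and its error is controlled without smoothness.

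**Other Related Work.** Lemma 3 adapts known primal–dual analysis. In particular, arguing through the full dual update $\bar\alpha_t$ follows [4]. Lemma 2 bounds an offset Rademacher complexity in the spirit of [17], with a linear offset. Its proof uses PAC-Bayesian chaining [18] and Gaussian posteriors [19]. Dimension-free small-loss bounds are known for smooth losses and fail for non-smooth ones [20]. Sakaue [21] proves small-loss regret bounds of a related form in online convex optimization.

## 7 Discussion

For convex Lipschitz linear models, neither non-linearity nor non-smoothness increases the order of the number of bits needed for training. Coarse samples determine the affine part of the objective. Fine samples are needed only for a small non-negative remainder, and they can be chosen at random before the model is known.

We have not optimized constants or run experiments. It remains open whether Corollary 4 holds for all $n$ and $d$.

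---

# Supplemental Materials

## A Preliminaries

### A.1 Computational Model

As in [1], the system has a sample store, a gradient device and a model store. We count every bit passed between them. The model store applies updates in full precision, and it performs steps 1 and 4 of the solver. The gradient device performs steps 2 and 3. Corollary 4 counts Boolean operations and random bits in all three components, with random-access memory.

We make $d$ a power of four by padding with zeros. For the population bound, we make $n$ a power of four by discarding at most three quarters of the samples. For the empirical bound at general $n$, we draw that many samples uniformly with replacement and apply the population bound to the empirical distribution. By (3) below, this second reduction also preserves the population bound.

### A.2 Standard Inequalities

**Symmetrization and contraction** [22, Lemmas 26.2 and 26.9]. Let $(f_i,\xi_i)$, $i\le m$, be independent, with $f_i$ 1-Lipschitz, $f_i(0)$ integrable, and $\mathbb E\|\xi_i\|^2\le r^2$. Then
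$$\mathbb E\sup_{\|x\|\le1}\frac1m\sum_i\Big(f_i(\xi_i^\top x)-\mathbb Ef_i(\xi_i^\top x)\Big)\le\frac{2r}{\sqrt m}. \tag{3}$$

**Change of measure.** For probability measures $P,\pi$ and a $P$-integrable function $f$,
$$\mathbb E_Pf\le \mathrm{KL}(P\|\pi)+\log\mathbb E_\pi e^f. \tag{4}$$

### A.3 Parameters

If $J\ge1$, then $16^{J-1}<\sqrt{n/d}$, so $k2^J\le2^{3/2}n^{3/16}\le n$. Hence $k$ divides every $n_j$, which is also clear when $J=0$. Since $16^J\ge\sqrt{n/d}$,
$$k\ge\max\{1,\ (n/d)^{1/16}/\sqrt2\}. \tag{5}$$

For $j<J$ we have $\varepsilon<16^{-(J-1-j)}\delta_j$, and $\delta_J=\varepsilon$. With $\sqrt k\le2^{J/4}$, both cases give $\sqrt k\,\varepsilon\le2\cdot2^{j/4}\delta_j$. Equivalently,
$$\sqrt{k/n_j}\le2\cdot2^{3j/4}\,\delta_j\qquad(0\le j\le J). \tag{6}$$

## B The Cost of Halving

**Proof of Lemma 2.** Put $\eta=2^{-p}/\sqrt d$. For $l\in\mathbb Z$, let
$$\rho_l=2^l/\sqrt d,\qquad\lambda_l=(|l|+p)\rho_l.$$
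Then $\rho_l\le\lambda_l\le\lambda_{l+1}\le4\lambda_l$. For a standard Gaussian vector $g$, define
$$\psi_{i,l}(x)=\mathbb E\big(\phi_i(a_i^\top(x+\rho_lg))-\lambda_l\big)_+.$$
As $l\to-\infty$, we have $\psi_{i,l}(x)\to\phi_i(a_i^\top x)$. As $l\to+\infty$, Gaussian tails give $\psi_{i,l}(x)\to0$. Both limits are uniform on the unit ball. We bound each difference $\psi_{i,l}-\psi_{i,l+1}$ and then sum over $l$.

*Second moment at one scale.* Fix $l$. Let $P_x$ be the law of
$$y=x+\rho_lg,\qquad y'=y+\sqrt3\,\rho_lg',$$
where $g'$ is an independent copy of $g$. Define
$$Z_i(y,y')=\big(\phi_i(a_i^\top y)-\lambda_l\big)_+-\big(\phi_i(a_i^\top y')-\lambda_{l+1}\big)_+.$$
Since $y'\sim N(x,\rho_{l+1}^2I)$, we have $\mathbb E_{P_x}Z_i=\psi_{i,l}(x)-\psi_{i,l+1}(x)$.

Let $H=\max\{|a_i^\top(y-x)|,\,|a_i^\top(y'-x)|\}$. Then
$$|Z_i|\le2H+3\lambda_l,\qquad |Z_i|\le\phi_i(a_i^\top x)+(H-\lambda_l)_+. \tag{7}$$
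The first bound follows from the Lipschitz property. The second holds because both terms of $Z_i$ lie between zero and its right side.

We have $P_x(H>t\rho_l)\le4e^{-t^2/8}$. Therefore $\|2H+3\lambda_l\|_{L^2}\le C\lambda_l$ and
$$\|(H-\lambda_l)_+\|_{L^2}\le C\rho_l\,e^{-(|l|+p)^2/16}\le C'\rho_l\,2^{-|l|-p}\le C'\eta.$$
Multiply the two bounds in (7) and apply Cauchy–Schwarz. For an absolute constant $C_0$, this gives
$$\mathbb E_{P_x}Z_i^2\le C_0\lambda_l\big(\phi_i(a_i^\top x)+\eta\big). \tag{8}$$

*Uniformity in $x$.* Let $\pi$ be the law of $(y,y')$ when $y\sim N(0,(\rho_l^2+1/d)I)$ and $y'$ is generated from $y$ as before. For $\|x\|\le1$,
$$\mathrm{KL}(P_x\|\pi)=\frac12\left[d\log\Big(1+\frac1{d\rho_l^2}\Big)+\frac{d\rho_l^2+\|x\|^2}{\rho_l^2+1/d}-d\right]\le K_l:=\frac d2\log(1+4^{-l}).$$

Let $\omega_l=1/(4(1+l^2))$, so that $\sum_l\omega_l\le1$. Put $\kappa_l=2\theta\omega_l/(C_0\lambda_l)$ and
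$$\Gamma_l=\log\mathbb E_\pi\exp\sum_i\Big(\kappa_ls_iZ_i-\tfrac12\kappa_l^2Z_i^2\Big).$$
This quantity does not depend on $x$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $\mathbb E_s\Gamma_l\le0$. By (4) and (8), simultaneously for all $\|x\|\le1$,
$$\sum_is_i\big(\psi_{i,l}(x)-\psi_{i,l+1}(x)\big)\le\theta\omega_l\sum_i\big(\phi_i(a_i^\top x)+\eta\big)+\frac{K_l+\Gamma_l}{\kappa_l}.$$

*Summing the scales.* Sum this inequality over $-N\le l<N$ and subtract $\theta\sum_i\phi_i(a_i^\top x)$. Take the supremum over $x$ and the expectation over $s$, and let $N\to\infty$. The quantity in the lemma is then at most $\theta m\eta+\sum_lK_l/\kappa_l$. Finally, $2^l\log(1+4^{-l})\le C(1+|l|)2^{-|l|}$, so
$$\sum_l\frac{K_l}{\kappa_l}=\frac{C_0\sqrt d}\theta\sum_l(1+l^2)(|l|+p)\,2^l\log(1+4^{-l})\le\frac{Cp\sqrt d}\theta.\qquad\blacksquare$$

## C Solving a Stage at Low Precision

**Proof of Lemma 3.** We drop the stage index and write $m=n_j$ and $\hat a_i=a_i^j$. Let $\alpha_t,v_t,w_t$ be the states after round $t$. By induction,
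$$v_t=c+\frac1m\sum_i\alpha_{t,i}\hat a_i.$$

Let $\mathbb E_t$ condition on the earlier rounds and on $\tilde x_t$. Put
$$\Delta_t=\bar\alpha_t-\alpha_{t-1},\qquad V_t=\|\Delta_t\|^2/m,\qquad V=\sum_t\mathbb EV_t.$$
The block is uniform, the rounding is unbiased, and $\|u_t\|^2\le4\|D_t\|^2/k$. Hence
$$\mathbb E_tD_t=\frac{\Delta_t}M,\qquad\mathbb E_t\|D_t\|^2\le k\Big(V_t+\frac{\zeta^2}4\Big),\qquad\mathbb E_t\|u_t\|^2\le4V_t+\zeta^2. \tag{9}$$
Also, $v_{t-1}+\mathbb E_tu_t$ is the slope of the affine part of $L(\cdot,\bar\alpha_t)$.

*Primal side.* For $y\in\operatorname{dom}R$, the proximal step and the update of $w$ give, respectively,
$$v_{t-1}^\top(x_t-y)+R(x_t)-R(y)\le\frac{\|w_{t-1}-y\|^2-\|x_t-y\|^2}{2\gamma},$$
$$u_t^\top(x_t-y)=\frac{\|x_t-y\|^2-\|w_t-y\|^2}{2\gamma}+\frac\gamma2\|u_t\|^2.$$
Add these and sum over $t$. With $N=\sum_t(u_t-\mathbb E_tu_t)$, we obtain
$$\sum_t\big[L(x_t,\bar\alpha_t)-L(y,\bar\alpha_t)\big]\le\frac1{2\gamma}+\frac\gamma2\sum_t\|u_t\|^2+N^\top y-\sum_t(u_t-\mathbb E_tu_t)^\top x_t.$$
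The last sum has mean zero and does not depend on $y$. Moreover, $N^\top y\le\frac1{2\gamma}+\frac\gamma2\|N\|^2$ and $\mathbb E\|N\|^2\le\sum_t\mathbb E\|u_t\|^2$. By (9) and $\gamma=1/(16\sigma)$,
$$\mathbb E\sup_y\sum_t\big[L(x_t,\bar\alpha_t)-L(y,\bar\alpha_t)\big]\le16\sigma+\frac V{4\sigma}+\frac{T\zeta^2}{16\sigma}. \tag{10}$$

*Dual side.* Step 2 gives $\hat a_i^\top\tilde x_t-\Delta_{t,i}/\sigma\in\partial\ell_i^*(\bar\alpha_{t,i})$. So every $q\in\prod_i\operatorname{dom}\ell_i^*$ satisfies
$$L(x_t,q)-L(x_t,\bar\alpha_t)\le\frac{(\mathbb E_tD_t)^\top(q-\alpha_{t-1})}{\sigma k}-\frac{V_t}\sigma+\frac2m\sum_i|\hat a_i^\top(x_t-\tilde x_t)|.$$
By (1), the last term has expectation at most $2h$.

Let $N'=\sum_t(\mathbb E_tD_t-D_t)$. Telescoping $\|q-\alpha_t\|^2$ gives
$$\sum_t(\mathbb E_tD_t)^\top(q-\alpha_{t-1})\le\frac{\|q\|^2}2+\frac12\sum_t\|D_t\|^2+N'^\top q-\sum_t(\mathbb E_tD_t-D_t)^\top\alpha_{t-1}.$$
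The last sum again has mean zero. Now use $N'^\top q\le\|q\|^2+\|N'\|^2/4$, $\|q\|^2\le m$, and $\mathbb E\|N'\|^2\le\sum_t\mathbb E\|D_t\|^2$. With (9), these give
$$\mathbb E\sup_q\sum_t\big[L(x_t,q)-L(x_t,\bar\alpha_t)\big]\le\frac{3M}{2\sigma}-\frac V{4\sigma}+\frac{3T\zeta^2}{16\sigma}+2hT. \tag{11}$$

*Primal output.* Add (10) and (11). The terms in $V$ cancel. By convexity, $\sup_q\frac1T\sum_tL(x_t,q)\ge\hat G(\bar x)$. Since $M\le\sigma^2$ and $T=\sigma/\delta$,
$$\mathbb E\Big[\hat G(\bar x)-\min_y\frac1T\sum_tL(y,\bar\alpha_t)\Big]\le18\delta+2h+\frac{\zeta^2}\sigma\le22\delta. \tag{12}$$
The last step uses $1/\sigma\le\sqrt{k/m}$ and (6). Since $L(y,\bar\alpha_t)\le\hat G(y)$, the first claim follows.

*Dual output.* The rounds $\tau_B$ do not affect the run, so we condition on the run. On $\operatorname{dom}R$, the difference
$$L(y,\beta)-\frac1T\sum_tL(y,\bar\alpha_t)$$
is an average of $M$ independent affine functions of $y$, each with mean zero. Its constant term has mean zero. Its slope has second moment at most $4/M$, because $\|\frac1k\sum_{i\in B}\beta_i\hat a_i\|\le2$. By (12) and (6),
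$$\mathbb E\,\mathrm{gap}\le22\delta+2/\sqrt M\le26\cdot2^j\delta.$$

*Number of reads.* By $\sigma\le2\sqrt M$ and (6), $kT\le2n_j\sqrt{k/n_j}/\delta\le4n2^{-j/4}$. $\blacksquare$

## D End-to-End Guarantee

This section proves Theorem 1.

### D.1 Accuracy

Fix the data set. Let $G_j$ be $\hat G_j$ with each $a_i^j$ replaced by $a_i$ and with the same $c_j$. Thus $G_0=F_n$. For $x\in\operatorname{dom}R$, put $\mathrm{ex}_j(x)=G_j(x)-\min G_j$.

**Rounding Error.** Let
$$e_j=\sup_{\|x\|\le1}\frac1{n_j}\sum_{i\in S_j}|(a_i^j-a_i)^\top x|.$$
Then $|G_j-\hat G_j|\le e_j$ on $\operatorname{dom}R$. Conditioning on $S_j$ and applying (1) and (3) gives
$$\mathbb Ee_j\le h_j/2+2\zeta_j/\sqrt{n_j}\le3\delta_j. \tag{13}$$

**The Residuals Are Small.** Fix $j<J$, and let $\phi_i$ be the residuals of Section 3.2 for this stage. They are non-negative and 2-Lipschitz. For $x\in\operatorname{dom}R$,
$$\frac1{n_j}\sum_{i\in S_j}\phi_i(a_i^\top x)\le G_j(x)-L_j(x,\beta)+e_j\le\mathrm{ex}_j(x)+\mathrm{gap}_j+2e_j. \tag{14}$$
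The second step uses $L_j(x,\beta)\ge\hat G_j(\bar x_j)-\mathrm{gap}_j\ge\min G_j-e_j-\mathrm{gap}_j$.

**One Halving.** By (2),
$$G_{j+1}(x)-G_j(x)=A(x)+r^\top x+\text{const},$$
where
$$A(x)=\frac1{n_j}\sum_{i\in S_j}s_i\phi_i(a_i^\top x),\qquad r=\frac1{n_j}\sum_{i\in S_j}s_i\big(\beta_ia_i-\tilde\beta_ia_i^j\big).$$
Set
$$\theta_j=4^{j-1}\varepsilon\sqrt d,\qquad U_j=\sup_{\|x\|\le1}\frac1{n_j}\sum_{i\in S_j}(-s_i-\theta_j)\phi_i(a_i^\top x).$$
Since $j<J$, we have $\varepsilon\sqrt d<16^{-j}$, so $\theta_j<4^{-j-1}$.

Let $x^\circ$ be a minimizer of $G_j$, chosen without reference to the signs. For every $x\in\operatorname{dom}R$,
$$\mathrm{ex}_j(x)=G_{j+1}(x)-G_{j+1}(x^\circ)-A(x)+A(x^\circ)-r^\top(x-x^\circ).$$
We bound $-A(x)$ using the definition of $U_j$ and (14). This yields
$$(1-\theta_j)\,\mathrm{ex}_j(x)\le\mathrm{ex}_{j+1}(x)+W_j\qquad\text{for all }x\in\operatorname{dom}R, \tag{15}$$
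where
$$W_j=A(x^\circ)+2\|r\|+U_j+\theta_j(\mathrm{gap}_j+2e_j).$$

The coins defining $S_{j+1}$ are independent of $S_j$, $c_j$, the quantized samples, $\beta$ and $\tilde\beta$. We bound the four terms of $W_j$ in turn.

- The signs have mean zero, so $\mathbb EA(x^\circ)=0$.
- We have $\|\beta_ia_i-\tilde\beta_ia_i^j\|\le2\zeta_j$, and different pairs have independent signs. Thus $\mathbb E\|r\|\le3\zeta_j/\sqrt{n_j}\le3\cdot2^{-j}\varepsilon$.
- Split the sum in $U_j$ into the first and the second members of the pairs. Within each part the signs are independent. Apply Lemma 2 to $\phi_i/2$ on each part, with $p=3j+1$:
$$\mathbb EU_j\le\frac{C(j+1)\sqrt d}{\theta_jn_j}+\frac{\theta_j8^{-j}}{\sqrt d}\le C'(j+1)2^{-j}\varepsilon.$$
- Since $\delta_j=16^{-j}/\sqrt d$, Lemma 3 and (13) give $\theta_j\mathbb E(\mathrm{gap}_j+2e_j)\le C2^{-j}\varepsilon$.

Therefore $\mathbb EW_j\le C(j+1)2^{-j}\varepsilon$.

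**All Stages.** Inequality (15) holds for all $x$ simultaneously, so it applies to the random output $\hat x$. The $\theta_j$ are deterministic, and $\prod_{j<J}(1-\theta_j)\ge2/3$. Iterating (15) and taking expectations gives
$$\mathbb E\,\mathrm{ex}_0(\hat x)\le\tfrac32\,\mathbb E\,\mathrm{ex}_J(\hat x)+C\varepsilon\sum_{j\ge0}(j+1)2^{-j}.$$
By Lemma 3 and (13), $\mathbb E\,\mathrm{ex}_J(\hat x)\le22\delta_J+2\mathbb Ee_J\le28\varepsilon$. This proves the empirical bound.

For i.i.d. samples, (3) gives $\mathbb E\sup_{x\in\operatorname{dom}R}(F(x)-F_n(x))\le2/\sqrt n$. Also $\mathbb E\min F_n\le\min F$. The population bound follows.

### D.2 Resources

Storage was counted in Section 2.3.

Stage $j$ reads $kT$ samples in step 3, another $n_j$ for the dual output, and at most $n_j$ for (2). By Lemma 3, this is $O(n2^{-j/4})$ reads. Each read moves $O(d(j+1))$ bits, including the label and the dual variables, which lie in $\zeta_j\mathbb Z\cap[-1,1]$.

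Each round also moves the following.

- The model $\tilde x_t$, which takes $O(d(j+1))$ bits.
- The gradient $u_t$. The vector $ku_t/(\zeta_jh_j)$ is integral with norm at most $4k\cdot256^j\sqrt d$, so it takes $O(d(j+1+\log k))$ bits.

Addressing a block takes $O(\log n)$ bits, which is $O(dk)$ by (5). The sum in (2) takes $O(d(j+1+\log n_j))$ bits. All of these are dominated by the sample reads, so the total is
$$\sum_jO\big(nd\,(j+1)\,2^{-j/4}\big)=O(nd).$$

Each read costs $O(d)$ arithmetic operations and at most one scalar proximal step. The number of rounds over all stages is $\sum_j4n2^{-j/4}/k=O(n/k)$ at most. Together with (5), this proves part 4. $\blacksquare$

## E Bit Operations and the Lower Bound

**Proof of Corollary 4.** All grids, step sizes, block sizes and round counts are powers of two, so scaling by them is a shift.

*Gradient device.* Let $z$ be an integer vector of norm at most $\Lambda\sqrt d$. Its $r$-th coordinate has length $O(\log(2\Lambda)+|z_r|/\Lambda)$, so the squared lengths sum to $O(d\log^2(2\Lambda))$. With schoolbook multiplication, the products for one sample read in stage $j$ therefore cost $O(d(j+1)^2)$.

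A list of integers can be summed in time linear in its total length. Accumulate the positive and negative terms separately, and charge each extended carry to a one-bit that it clears.

For the hinge loss, $\operatorname{prox}_{\sigma\ell_i^*}(q)$ is the projection of $q-\sigma\mu b_i$ onto the interval between $0$ and $-b_i$. Computing and rounding it costs $O(\log n)=O(d)$. The total over all reads is $\sum_jO(nd(j+1)^22^{-j/4})=O(nd)$.

*Model store.* The coordinates of $v$ and $c_j$ are dyadic numbers of $O(\log n)$ bits and are kept exactly. In place of $x_t$, we compute a point $x_t'$ of the unit ball with $O(\log n)$-bit coordinates and $\|x_t'-x_t\|\le n^{-2}$. We use it in the quantization, in step 4, and in the output average.

A round then costs $O(d\log^2n)$. By (5), $k\ge(\log^2n)/\sqrt2$, so the $O(n/k)$ rounds cost $O(nd)$. Drawing and sorting the $\tau_B$ costs $O((n/k)\log^2n)$.

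In the analysis, keep $x_t$ as the exact proximal point of the current state. Using $x_t'$ changes $\|w_t-y\|^2$ and $|\hat a_i^\top(x_t-\tilde x_t)|$ by $O(n^{-2})$. This adds $O(\sigma n^{-2})=O(\varepsilon)$ to (12), and it moves the output by at most $n^{-2}$. Section D.1 is unchanged up to constants. $\blacksquare$

**Proof of Proposition 5.** Let $\rho=8\epsilon$, and let $\Theta$ be uniform on $\{\pm1\}^d$. All labels are $1$. Put $a_i=Z_i/\sqrt d$, where, given $\Theta$, the coordinates of the $Z_i$ are independent signs with $\mathbb E[Z_i\mid\Theta]=\rho\Theta$.

On the unit ball the hinge loss equals $1-a^\top x$. The excess risk is therefore
$$\rho\big(1-\Theta^\top x/\sqrt d\big)\ge\tfrac\rho2\,\big\|x-\Theta/\sqrt d\big\|^2.$$
So the signs of the learner's output differ from $\Theta$ in at most $d/4$ coordinates in expectation.

Let $Y_i$ be the codewords, and condition every mutual information on the shared randomness. Fano's inequality, applied to each coordinate, gives
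$$I(\Theta;Y_1,\dots,Y_n)\ge d\,(1-H_2(1/4))\ge d/6,$$
where $H_2$ is the binary entropy. The codewords are independent given $\Theta$, so the left side is at most $\sum_iI(\Theta;Y_i)$.

For independent pairs of uniform signs with correlation $\rho$, the strong data-processing inequality [23] states that every Markov chain $\Theta\to Z_i\to Y_i$ satisfies $I(\Theta;Y_i)\le\rho^2I(Z_i;Y_i)$. The latter information is at most the expected length of $Y_i$. Averaged over $\Theta$, the total length is thus at least $d/(6\rho^2)=d/(384\epsilon^2)$. $\blacksquare$
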